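# Bayes minimax estimation under mixtures of power priors for spherically symmetric distributions: an asymptotically sharp bound on the exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\in\mathbb R^p$ have a density $f(\|x-\theta\|^2)$ with finite second moment, and let $F(t)=\frac12\int_t^\infty f(u)\,du$. For unimodal densities with $F/f$ nonincreasing, Fourdrinier, Mezoued and Strawderman [6] proved that the prior $\|\theta\|^{-2k}$ gives a minimax estimator under quadratic loss when $p\ge7$, $k$ is small and some regularity conditions hold. We study how far this extends to arbitrary mixtures of the translated priors $\|\theta-y\|^{-2k}$, the priors of multiple shrinkage.

For unimodal densities with $F/f$ nonincreasing, every such mixture gives a minimax estimator when $p\ge5$ and $k\le(p-2)/8$. Without shape assumptions, the critical exponent is only logarithmic in $p$. If $\kappa_p$ is the supremum of the exponents for which every mixture gives a minimax estimator for every $f$, then $\kappa_p2^{\kappa_p}\sim e\,p^2$ as $p\to\infty$. The example establishing sharpness uses two power priors and a mixture of two normal densities.

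**AMS 2000 subject classifications:** Primary 62C10, 62C20.

**Keywords and phrases:** Bayes estimators, minimax estimators, multiple shrinkage, power priors, Riesz potentials, spherically symmetric distributions.

## 1. Introduction

We observe $X=\theta+Z$ in $\mathbb R^p$, where $Z$ has a known density

$$f(\|z\|^2)\qquad\text{with}\qquad \mu_2=E\|Z\|^2<\infty. \tag{1.1}$$

The loss is $\|\delta-\theta\|^2$. Since $X$ is minimax with constant risk $\mu_2$, an estimator is minimax exactly when its risk never exceeds $\mu_2$. We call the density unimodal when $f$ is finite and nonincreasing on $[0,\infty)$, and we write

$$F(t)=\frac12\int_t^\infty f(u)\,du,\qquad \sigma^2=\frac{\mu_2}{p}.$$

For $0<k\le(p-2)/2$, let $\mathcal P_k$ be the class of priors

$$\pi(\theta)=\int\|\theta-y\|^{-2k}\,\nu(dy), \tag{1.2}$$

where $\nu$ is a nonzero measure with $\int(1+\|y\|)^{-2k}\nu(dy)<\infty$. The last condition is equivalent to $\pi\not\equiv\infty$. These priors are superharmonic. The generalized Bayes estimator is

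$$\delta_\pi(X)=X+\frac{\nabla M(X)}{m(X)}, \tag{1.3}$$

where $m$ and $M$ are the convolutions of $\pi$ with $f(\|\cdot\|^2)$ and $F(\|\cdot\|^2)$; see [7, 10].

In the normal case, superharmonic priors give minimax estimators by the results of Stein [11]. George [8] used the stability of superharmonicity under mixing to construct minimax estimators that shrink toward several targets. Bhagwat, Strawderman and George [2] recently obtained proper Bayes versions, again under normality.

For other densities of the form (1.1), the Bayes minimaxity results that we know concern priors with a single centre. Normal scale mixtures are treated in [9, 4]. The Berger class [1], in which $F/f$ is bounded away from zero, is treated in [7, 5], and the harmonic prior in [10].

Our starting point is Theorem 4.1 of Fourdrinier, Mezoued and Strawderman [6]. It covers the prior $\|\theta\|^{-2k}$ for smooth unimodal densities with $F/f$ nonincreasing, under conditions that force $p\ge7$ and $(2k+1)^2\le p-3$. Its proof uses the inequality $\nabla M\cdot\nabla m\ge0$, which can fail once there are two centres. The authors propose enlarging the class of priors as a further problem.

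We first show that, under the shape assumptions of [6], every prior in $\mathcal P_k$ gives a minimax estimator when $p\ge5$ and $k\le(p-2)/8$. Our main result determines what remains when those assumptions are removed. Let $\kappa_p$ be the supremum of the $k$ such that $\delta_\pi$ is minimax for every $\pi\in\mathcal P_k$ and every density (1.1), with $\sup\emptyset=0$. We prove that, as $p\to\infty$,

$$\kappa_p=2\log_2p-\log_2\log_2p+\log_2\frac e2+o(1). \tag{1.4}$$

Thus, in high dimension, there is a multiple shrinkage theorem for all densities (1.1), with no restriction on the number, positions or weights of the targets. It fails far below the superharmonic limit $(p-2)/2$, and it already fails for a contaminated normal density.

Section 2 gives the risk formula. Section 3 treats nonincreasing $F/f$. Section 4 proves the lower bound on $\kappa_p$, and Section 5 gives examples, including the one that yields the matching upper bound. Section 6 contains concluding remarks. Two lemmas are proved in an appendix.

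## 2. Generalized Bayes estimators

Let $S,T,T'$ have the law of $\|Z\|^2$. Let $U,U'$ be uniform on the unit sphere, $V,V'$ uniform on the unit ball, and $N,N'$ distributed as $\mathcal N(0,I_p/p)$. All these variables are independent. We abbreviate $\int f(\|z\|^2)\phi(z)\,dz$ to $\int f\phi$, and similarly for $F$. Polar coordinates and Fubini's theorem give (see [6, Lemma A.2])

$$\int f\phi=E\,\phi(\sqrt S\,U),\qquad \int F\phi=\frac1p\,E\big[S\,\phi(\sqrt S\,V)\big]. \tag{2.1}$$

We use the usual Stein-type identity (compare [1, 3])

$$E[Z\cdot h(Z)]=\int F\operatorname{div}h. \tag{2.2}$$

It holds for weakly differentiable $h$ with $\int f\|h\|^2<\infty$ and $\int F(\operatorname{div}h)^+<\infty$, by the divergence theorem on almost every centred ball and (2.1). The *covariance inequality* is the fact that two nondecreasing functions of a real random variable are nonnegatively correlated.

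The classes $\mathcal P_k$ have three elementary properties.

**(P1)** They are translation invariant. To bound the risk for all $\pi\in\mathcal P_k$, it therefore suffices to take $\theta=0$.

**(P2)** They increase with $k$. Indeed, for $k<k'$, homogeneity and rotation invariance give the Riesz composition formula

$$\|x\|^{-2k}=C\int\|x-y\|^{-2k'}\|y\|^{2k'-2k-p}\,dy .$$

**(P3)** By superharmonicity, the sphere means of $\pi\in\mathcal P_k$ are nonincreasing in the radius. Also, $z\mapsto E\|z+rU\|^{-2k}$ is radial and superharmonic, hence nonincreasing in $\|z\|$.

Superharmonicity gives $m\le\pi$ and $M\le\sigma^2\pi$, so $m$ and $M$ belong to $\mathcal P_k$. They are bounded away from zero on compact sets. If $4k+4<p$, Minkowski's inequality shows that their weak derivatives up to order two are locally square integrable. In Section 3 they will be of class $C^4$.

In either case $g=\nabla M/m$ is weakly differentiable. By (2.2), the risk of $\delta_\pi$ at $0$ minus $\mu_2$ equals

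$$d=\int f\|g\|^2+2\int F\,\frac{\Delta M}{m}-2\int F\,\frac{\nabla M\cdot\nabla m}{m^2}, \tag{2.3}$$

provided that $\int f\|g\|^2$ and $\int F(\nabla M\cdot\nabla m)^-/m^2$ are finite. The bounds below establish this finiteness wherever (2.3) is used.

## 3. A minimaxity theorem for nonincreasing $F/f$

**Theorem 3.1.** *Assume that the density (1.1) is unimodal and that $Q=F/f$ is nonincreasing on $\{f>0\}$. If $p\ge5$ and $0<k\le(p-2)/8$, then for every $\pi\in\mathcal P_k$ the risk of $\delta_\pi$ is less than $\mu_2$ at every $\theta$.*

**Remark 3.1.** Here $Q(0)\ge EQ(S)=\sigma^2$. Condition (4.2) of [6] therefore implies $(2k+1)^2\le p-3$, and hence $8k\le p-3$. So Theorem 3.1 contains Theorem 4.1 of [6].

*Proof.* The functions $f(\|\cdot\|^2)$ and $F(\|\cdot\|^2)$ are bounded, integrable and radially nonincreasing. Their convolutions with $\|x\|^{-r}$, $0<r<p$, are thus continuous and $O((1+\|x\|)^{-r})$. Since $2k+4<p$, it follows that $m,M\in C^4$. Put $u=-\Delta M>0$ and $\omega=u/m$.

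We first show that

$$\omega\le2k,\qquad M\le\tfrac43\sigma^2m,\qquad -\sigma^2\Delta m\le u. \tag{3.1}$$

These inequalities are linear in $\pi$ once the first is written as $u\le 2km$, so we may take $\pi=\|\cdot\|^{-2k}$. Let $\bar\pi(r)$ be its mean on the sphere of radius $r$ about $x$. By (P3), $r^{2k}\bar\pi(r)=E\|x/r+U\|^{-2k}$ is nondecreasing in $r$. Hence

$$-\frac{r^2}{p}E\,\Delta\pi(x+rV)=-r\bar\pi'(r)\le2k\,\bar\pi(r),\qquad E\,\pi(x+rV)\le\frac p{p-2k}\,\bar\pi(r).$$

With (2.1), the first relation gives $u\le2km$. The second, with the covariance inequality, gives

$$M\le \frac{E[S\,\bar\pi(\sqrt S)]}{p-2k}\le\frac{\mu_2\,m}{p-2k}\le\frac43\sigma^2m.$$

For the last inequality in (3.1) we argue as in [6, (4.8)]. The function $-\Delta\pi$ is superharmonic, so its sphere means are nonincreasing, as is $Q$. The covariance inequality gives $u\ge EQ(S)\,(-\Delta m)$.

Next, if $v$ is any mixture of translates of $\|x\|^{-2j}$ with $0<2j<p-2$, the Cauchy–Schwarz inequality gives

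$$\|\nabla v\|^2\le\frac{2j}{p-2-2j}\,v\,(-\Delta v). \tag{3.2}$$

The constant is at most $1/3$ for $j=k$, and at most $(p+6)/(3p-14)\le11$ for $j=k+1$. Applying (3.2) to $M$ and $m$ and using (3.1), we obtain

$$\|g\|^2\le\tfrac49\sigma^2\omega,\qquad\|\nabla\log m\|^2\le\frac{\omega}{3\sigma^2}.$$

In particular $|g\cdot\nabla\log m|\le\frac25\omega$, and (2.3) yields

$$d\le\frac49\,\sigma^2\int f\omega-\frac65\int F\omega. \tag{3.3}$$

It remains to compare the two integrals. In [6], $\omega$ is shown to be superharmonic. We only need an upper bound on its Laplacian. By (3.2) for $u$ and $m$, and by (3.1),

$$\begin{aligned}\frac{\Delta\omega}{\omega}&=\frac{\Delta u}{u}-\frac{\Delta m}{m}-2\nabla\log u\cdot\nabla\log m+2\|\nabla\log m\|^2\\&\le-\frac{\Delta m}{m}+13\,\|\nabla\log m\|^2\le\frac{16}{3}\,\frac{2k}{\sigma^2}\le\frac{4p}{3\sigma^2}.\end{aligned}$$

Let $\lambda=2/(3\sigma^2)$ and $\bar\omega(r)=E\,\omega(rU)$. Then $(r^{p-1}\bar\omega')'\le2\lambda p\,r^{p-1}\bar\omega$, and so $(r^{p-1}\bar\omega'/\bar\omega)'\le2\lambda p\,r^{p-1}$. Integrating gives $\bar\omega'/\bar\omega\le2\lambda r$. Thus $e^{-\lambda s}\bar\omega(\sqrt s)$ is nonincreasing in $s$.

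Fix $n>0$, put $\psi(s)=e^{\lambda\min(s,n)}$, and let $\tilde E$ denote expectation weighted by $\psi(S)/E\psi(S)$. Identity (2.2) with $h(z)=z\,\psi(\|z\|^2)$ and the covariance inequality give

$$\tilde ES\le\tilde E[Q(S)(p+2\lambda S)]\le\tilde EQ(S)\,(p+2\lambda\tilde ES).$$

Since $\tilde ES\ge\mu_2$, we get $\tilde EQ(S)\ge\mu_2/(p+2\lambda\mu_2)=3\sigma^2/7$.

Now apply the covariance inequality under $\tilde E$ to the nonincreasing functions $Q(s)$ and $\bar\omega(\sqrt s)\mathbf 1_{\{s\le n\}}/\psi(s)$, and let $n\to\infty$. This gives $\int F\omega\ge\frac37\sigma^2\int f\omega$. By (3.3),

$$d\le\Big(\frac{28}{27}-\frac65\Big)\int F\omega<0. \qquad\square$$

## 4. Bayes minimax estimators for arbitrary sampling densities

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is a $p_0$, depending only on $\varepsilon$, with the following property. Let $p\ge p_0$, $k>0$ and*

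$$k\,2^k\le(1-\varepsilon)\,e\,p^2. \tag{4.1}$$

*Then, for every density (1.1) and every $\pi\in\mathcal P_k$, the risk of $\delta_\pi$ is less than $\mu_2$ at every $\theta$.*

In this section and the next, $o(1)$ refers to $p\to\infty$ and $k\to\infty$ with $k\le p^{1/3}$. It is uniform in $f$ and $\nu$. The first lemma, proved in Appendix A.1, allows us to replace squared distances by sums of squared norms.

**Lemma 4.1.** *Let $\Xi\in\{U,V,N\}$ and $\Xi'\in\{U',V',N'\}$. For $s>0$, $t\ge0$ and $y\in\mathbb R^p$, put*

$$\xi=\frac{\|\sqrt s\,\Xi+\sqrt t\,\Xi'-y\|^2}{s+t+\|y\|^2}.$$

*Let $Y$ be $\xi^r$, or an average of $E[\xi^r\mid\Xi]$ over $(t,y)$ with respect to a probability measure. Then $Y\to1$ and $Y^{-1}\to1$ in $L^q$ for each fixed $q<\infty$, as $p\to\infty$. The convergence is uniform in $s,t,y$, the probability measure and $|r|\le2p^{1/3}$.*

Inside integrals with respect to $\nu(dy)$ we write $c=\|y\|^2$. For $s>0$ and $t\ge0$, define

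$$\Phi_j(s)=\int(s+c)^{-k-j}\,d\nu,\qquad b(s,t)=\int\frac{\sqrt c+\sqrt s/k}{(s+t+c)^{k+1}}\,d\nu,$$

$$\begin{aligned}\bar m(s)&=E\,\Phi_0(s+T),&\bar n(s)&=E[T\,\Phi_1(s+T)],\\ \bar a(s)&=E[T\,\Phi_{1/2}(s+T)],&\bar b(s)&=E\,b(s,T).\end{aligned}$$

The three terms of (2.3) correspond, in order, to

$$I=E\Big[\frac{\bar a(S)^2}{\bar m(S)^2}\Big],\qquad G=E\Big[\frac{S\,\bar n(S)}{\bar m(S)}\Big],\qquad J=E\Big[\frac{S\,\bar a(S)\,\bar b(S)}{\bar m(S)^2}\Big].$$

Since $0<\bar n\le\bar m$, we have $0<G\le\mu_2$.

**Lemma 4.2.** *If $I$ and $J$ are finite, then*

$$d\le\frac{4k}{p}\Big\{(1+o(1))\,\frac kp\,(I+2J)-(1+o(1))\,G\Big\}. \tag{4.2}$$

*Proof.* Fix $s>0$ and let $x=\sqrt s\,U$ or $x=\sqrt s\,V$. By (2.1), there are variables $Y_i$ as in Lemma 4.1 such that

$$m(x)=\bar m(s)Y_1,\qquad\|\nabla M(x)\|\le\frac{2k}{p}\,\bar a(s)Y_2,\qquad-\Delta M(x)=\frac{2k(p-2-2k)}{p}\,\bar n(s)Y_3 .$$

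Hölder's inequality and integration in $s$ give

$$\int f\|g\|^2\le(1+o(1))\frac{4k^2}{p^2}\,I,\qquad-\int F\,\frac{\Delta M}{m}=(1+o(1))\frac{2k}{p}\,G. \tag{4.3}$$

For the remaining term we must keep track of directions. For $z\ne0$,

$$E\big[(z+rU)\|z+rU\|^{-2k-2}\big]=\ell\,z\qquad\text{with}\qquad0\le\ell\le E\|z+rU\|^{-2k-2}. \tag{4.4}$$

Collinearity follows from symmetry, and $\ell\ge0$ from (P3). The upper bound holds because $E[(z\cdot U)\|z+rU\|^{-2k-2}]\le0$, as one sees by pairing $U$ with $-U$. By mixing over $r$, (4.4) also holds with $V$ in place of $U$.

Since $-(x-y)\cdot(x-y')\le\|y\|\|y'\|+|x\cdot y|+|x\cdot y'|$, it follows that

$$\begin{aligned}(\nabla M\cdot\nabla m)^-(x)\le\frac{4k^2}{p}\iint&\big(\|y\|\|y'\|+|x\cdot y|+|x\cdot y'|\big)\,E\big[T\|x-y+\sqrt T\,V'\|^{-2k-2}\big]\\&\times E\big[\|x-y'+\sqrt{T'}\,U'\|^{-2k-2}\big]\,\nu(dy)\,\nu(dy'),\end{aligned}$$

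where $x$ is held fixed in the expectations.

We have $E(x\cdot y)^2\le s\|y\|^2/p$ and $p^{-1/2}\le1/k$. The first factor of the integrand therefore has $L^2$ norm in $x$ at most $(\|y\|+\sqrt s/k)(\|y'\|+\sqrt s/k)$. Divide by $m(x)^2$ and apply Hölder's inequality and Lemma 4.1 for fixed $y,y'$. As $\|y\|+\sqrt s/k\le(1+1/k)(s+T+\|y\|^2)^{1/2}$, we obtain

$$E\,\frac{(\nabla M\cdot\nabla m)^-(x)}{m(x)^2}\le(1+o(1))\,\frac{4k^2}{p}\,\frac{\bar a(s)\,\bar b(s)}{\bar m(s)^2}.$$

By (2.1), $\int F(\nabla M\cdot\nabla m)^-/m^2\le(1+o(1))\,4k^2J/p^2$. Together with (4.3) and (2.3), this proves (4.2). □

To bound $I$ and $J$ by $G$, we use the Laplace representation

$$\Phi_j(s)=\frac{\Gamma(k)}{\Gamma(k+j)}\int_0^\infty\lambda^je^{-\lambda s}\rho(d\lambda),\qquad\rho(d\lambda)=\frac{\lambda^{k-1}}{\Gamma(k)}\Big(\int e^{-\lambda c}\,d\nu\Big)d\lambda . \tag{4.5}$$

Combining such representations with monotone likelihood ratios is a familiar device for normal scale mixtures [9, 4]. Put

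$$\chi_k=\frac{\sqrt k\,\Gamma(k)}{\Gamma(k+1/2)},\qquad K=\sqrt{\frac{2^k}{e\,k}},\qquad\beta(s)=\frac{b(s,0)}{\Phi_0(s)}.$$

Then $\chi_k\ge1$ and $\chi_k\to1$. The constant in (1.4) comes from the next inequality, proved in Appendix A.2.

**Lemma 4.3.** *There are constants $C_k\sim K/2$, depending only on $k$, such that for every $\nu$ as in (1.2) and every finite measure $\eta$ on $(0,\infty)$,*

$$\iint\beta(s)\,\Phi_{1/2}(s+t)\,\eta(ds)\,\eta(dt)\le C_k\iint\Phi_1(s+t)\,\eta(ds)\,\eta(dt). \tag{4.6}$$

**Lemma 4.4.** *We have $I\le\chi_k^2\,G$ and $J\le(\frac12+o(1))KG$.*

*Proof.* Let $L_j(\lambda)=E[T^je^{-\lambda T}]$. By (4.5) and the Cauchy–Schwarz inequality,

$$\bar a(s)^2\le\frac{\chi_k^2}{k}\,\bar m(s)\int\lambda e^{-\lambda s}\frac{L_1^2}{L_0}\,d\rho,\qquad\bar n(s)=\frac1k\int\lambda e^{-\lambda s}L_1\,d\rho .$$

The function $1/\bar m$ is nondecreasing. The covariance inequality, under the law of $S$ tilted by $e^{-\lambda S}$, gives

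$$\frac{L_1}{L_0}\,E\Big[\frac{e^{-\lambda S}}{\bar m(S)}\Big]\le E\Big[\frac{Se^{-\lambda S}}{\bar m(S)}\Big].$$

These relations prove $I\le\chi_k^2G$.

Write $J=E[S\,\bar a(S)\,b(S,T')/\bar m(S)^2]=J_1+J_2$, where $J_1$ is the contribution of the event $\{k^2T'\ge S\}$. On this event $S\le k\sqrt{ST'}$. Also $b(s,t)\le2\Phi_{1/2}(s+t)$, and $E[\sqrt{T'}\,\Phi_{1/2}(s+T')]\le\sqrt{\bar m(s)\bar n(s)}$. Hence

$$J_1\le2k\sqrt{IG}=o(K)\,G.$$

For $J_2$, use $b(s,t)\le b(s,0)$ and $\bar m(s)\ge e^{-1/k}P(k^2T'<s)\,\Phi_0(s)$. With $\eta(ds)=s\,P(S\in ds)$, this gives

$$J_2\le e^{1/k}\iint\frac{\beta(s)\,\Phi_{1/2}(s+t)}{\bar m(s)}\,\eta(ds)\,\eta(dt),\qquad\text{while}\qquad G=\iint\frac{\Phi_1(s+t)}{\bar m(s)}\,\eta(ds)\,\eta(dt).$$

The function $1/\bar m$ is a mixture of indicators of half-lines $(v,\infty)$. It therefore suffices to prove (4.6) with both integrals restricted to $s>v$.

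On $\{s>v,\ t>v\}$, apply Lemma 4.3 to the restriction of $\eta$ to $(v,\infty)$. On $\{s>v\ge t\}$, there is a pointwise bound. By (4.5), $\Phi_{1/2}(s)/\Phi_1(s)$ is a constant times the mean of $\lambda^{-1/2}$ under the law proportional to $\lambda e^{-\lambda s}\rho(d\lambda)$, so it is nondecreasing in $s$. Thus, for $t\le s$,

$$\beta(s)\frac{\Phi_{1/2}(s+t)}{\Phi_1(s+t)}\le\beta(s)\frac{\Phi_{1/2}(2s)}{\Phi_1(2s)}\le C_k,$$

where the last step is Lemma 4.3 for a point mass at $s$. We conclude that $J_2\le e^{1/k}C_kG$. □

*Proof of Theorem 4.1.* By (P1) and (P2), we may take $\theta=0$ and assume equality in (4.1). Then $k\to\infty$, $k=O(\log p)$ and $kK/p=\sqrt{1-\varepsilon}$. Lemmas 4.2 and 4.4 give

$$d\le\frac{4k}{p}\,G\,\big(\sqrt{1-\varepsilon}-1+o(1)\big).$$

The $o(1)$ is uniform in $f$ and $\nu$, so $d<0$ for $p\ge p_0(\varepsilon)$. □

## 5. Examples

**Example 1.** Let $\pi(\theta)=\sum_iw_i\|\theta-y_i\|^{-2k}$ be a finite sum with positive weights. Let $m_i$ and $\delta_i$ be the marginal and the Bayes estimator for the $i$th power prior. Then

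$$\delta_\pi(X)=\frac{\sum_iw_i\,m_i(X)\,\delta_i(X)}{\sum_iw_i\,m_i(X)},$$

which is the analogue of George's estimator [8]. Theorems 3.1 and 4.1 apply to all choices of targets and weights.

Affine targets are also covered. If $A$ is an affine subspace of dimension $n<2k$, Lebesgue measure on $A$ in (1.2) gives a multiple of $\operatorname{dist}(\theta,A)^{n-2k}$.

**Example 2.** For the uniform distribution on a ball in dimension $20$, Table 1 of [6] allows one centre and $k\le0.085$. Theorem 3.1 allows every mixture and $k\le2.25$.

**Example 3.** This example shows that Theorem 4.1 is sharp. Let $\zeta$ be a unit vector, put $L^2=2^{k+1}/e$, and take

$$\pi(\theta)=e^2\,\big\|\theta-\sqrt{2/k}\;\zeta\big\|^{-2k}+L^{2k}\,\|\theta+L\zeta\|^{-2k}, \tag{5.1}$$

$$Z\sim(1-\alpha)\,\mathcal N(0,\tau I_p/p)+\alpha\,\mathcal N(0,I_p/p). \tag{5.2}$$

For small $\alpha$ and $\tau$, and on the bulk of the second normal component, the nearer target controls $\nabla m$ and the farther target controls $\nabla M$. They lie on opposite sides of the origin, which gives the last term of (2.3) the unfavourable sign.

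**Theorem 5.1.** *For each $\varepsilon>0$ there is a $p_0$ with the following property. Let $p\ge p_0$, $k\le(p-2)/2$ and*

$$k\,2^k\ge(1+\varepsilon)\,e\,p^2 .$$

*Then there are $\pi\in\mathcal P_k$ and $\alpha,\tau\in(0,1)$ such that, under (5.2), the risk of $\delta_\pi$ at $0$ exceeds $\mu_2$. If $k\le p^{1/3}$, one can take the prior (5.1).*

*Proof.* By (P2), it suffices to treat $k\le p^{1/3}$. Take (5.1) and let $\pi_\tau(x)=E\,\pi(x+\sqrt\tau N')$. Then

$$m=(1-\alpha)\pi_\tau+\alpha\pi_1,\qquad M=\frac{(1-\alpha)\tau\pi_\tau+\alpha\pi_1}{p}.$$

First fix $p$ and $k$. There is a constant $C$ such that $\|\nabla\pi_\tau\|\le C\tau^{-1/2}\pi_\tau$. Indeed, for a single power and $\tau=1$, the logarithmic gradient is continuous and vanishes at infinity. The general case follows by scaling and summing.

Hence $g=\nabla M/m$ is bounded uniformly in $\tau\le1$. As $\tau\to0$, it converges almost everywhere to $\alpha h_\alpha$, where

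$$h_\alpha=\frac{\nabla\pi_1}{p\,[(1-\alpha)\pi+\alpha\pi_1]} .$$

By dominated convergence,

$$d\ge2E[Z\cdot g(Z)]\longrightarrow2\alpha^2E[N\cdot h_\alpha(N)]\qquad(\tau\to0).$$

Since $\pi_1\le\pi$, we have $\|h_\alpha\|\le C/p$, so the last expectation tends to $E[N\cdot h_0(N)]$ as $\alpha\to0$. It is thus enough to show that, for large $p$,

$$p^2E[N\cdot h_0(N)]=E\Big[\frac{\Delta\pi_1}{\pi}(N)-\frac{\nabla\pi_1\cdot\nabla\pi}{\pi^2}(N)\Big]>0, \tag{5.3}$$

where the equality is (2.2). One then chooses $\alpha$ small, and afterwards $\tau$ small.

The constants in (5.1) are such that, for fixed $j$,

$$e^2(1+2/k)^{-k-j}\to1,\qquad e^2(2+2/k)^{-k-1}\sim L^{-2},\qquad L^{2k}(i+L^2)^{-k-j}\sim L^{-2j}\quad(i=1,2).$$

Lemma 4.1 therefore gives

$$\begin{aligned}\pi(N)&=2Y_1,&\nabla\pi(N)&=-2k\big[(N-\sqrt{2/k}\,\zeta)\,Y_2+O(L^{-1})\big],\\ \Delta\pi_1(N)&=-4kp\,L^{-2}\,Y_3,&\nabla\pi_1(N)&=-2k\big[L^{-1}Y_4\,\zeta+O(L^{-2})\big].\end{aligned}$$

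Here $Y_i^{\pm1}\to1$ in every fixed $L^q$, and the $O$ terms are bounds in every fixed $L^q$.

Both $N\cdot\zeta=O(p^{-1/2})$ and $L^{-1}$ are $o(k^{-1/2})$. The expectation in (5.3) consequently equals

$$(1+o(1))\frac{k^2\sqrt{2/k}}{L}-(1+o(1))\frac{2kp}{L^2}=\frac{2kp}{L^2}\Big[(1+o(1))\sqrt{\frac{k\,2^k}{e\,p^2}}-1+o(1)\Big],$$

which is positive for large $p$. □

**Corollary 5.1.** *As $p\to\infty$, $\kappa_p2^{\kappa_p}\sim e\,p^2$. Equivalently, (1.4) holds.*

*Proof.* Theorems 4.1 and 5.1 place $\kappa_p2^{\kappa_p}/(e\,p^2)$ in $[1-\varepsilon,1+\varepsilon]$ for large $p$. Taking logarithms gives $\kappa_p\sim2\log_2p$, and then (1.4). □

**Remark 5.1.** The density (5.2) is smooth, unimodal and in the Berger class. Its ratio $F/f$ is increasing. So (1.4) is unchanged if the definition of $\kappa_p$ is restricted to densities with these properties.

**Remark 5.2.** The failure is caused by mixing the priors. For a single centre, (4.4) gives $\nabla M\cdot\nabla m\ge0$, so $J$ can be deleted from (4.2). By Lemma 4.4, for large $p$ and $k$ as in Theorem 5.1 with $k\le p^{1/3}$, each term of (5.1) taken alone gives a minimax estimator under (5.2).

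## 6. Concluding remarks

For mixtures of power priors, the shape of the sampling density changes the order of the allowable exponent. If the density is unimodal and $F/f$ is nonincreasing, exponents up to $(p-2)/8$ are allowed for $p\ge5$. This order is optimal, since power priors are not locally integrable for $k\ge p/2$. Over all densities (1.1), or just over mixtures of two centred spherical normal densities, the critical exponent is given by (1.4).

The latter result is asymptotic: we give neither an explicit $p_0$ nor the value of $\kappa_p$ in a fixed dimension. We also do not claim that the constant $1/8$ is best. The critical exponent for a specified heavy-tailed density, such as a Student density, remains to be determined.

## Appendix

### A.1. Proof of Lemma 4.1

Fix $C>0$ and let $n=\lceil Cp^{1/3}\rceil$. We show that, uniformly in $s,t,y$,

$$E\,\xi^{\pm n}\le1+o(1). \tag{A.1}$$

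For fixed $z$ and $\varrho$, the variable $\|z+\varrho U\|^2$ has the law of $(\|z\|^2+\varrho^2)(1+aU_1)$ for some $a\in[0,1]$, where $U_1$ is the first coordinate of $U$. By convexity and symmetry, $E(1+aU_1)^{\pm n}\le E(1+U_1)^{\pm n}$.

Apply this bound successively to the directions of $\Xi'$ and $\Xi$, and then use convexity for their norms. We get

$$E\,\xi^{\pm n}\le\big[E(1+U_1)^{\pm n}\big]^2\max\big(1,\ E\|\Xi\|^{\pm2n},\ E\|\Xi'\|^{\pm2n}\big).$$

The variable $(1+U_1)/2$ is beta distributed with both parameters equal to $(p-1)/2$. Hence

$$E(1+U_1)^n=\prod_{i=0}^{n-1}\frac{p-1+2i}{p-1+i},\qquad E(1+U_1)^{-n}=\prod_{i=1}^n\frac{p-1-i}{p-1-2i}.$$

Both are $\exp(O(n^2/p))$. So are $E\|V\|^{\pm2n}=p/(p\pm2n)$ and the chi-square moments $E\|N\|^{\pm2n}$. This proves (A.1).

By Jensen's inequality, (A.1) extends to all exponents in $[-n,n]$. Thus $E(\xi^{r/2}-\xi^{-r/2})^2\to0$, and $\xi^r\to1$ in probability, uniformly. Since $C$ is arbitrary, each fixed moment of $\xi^{\pm r}$ is eventually uniformly bounded. The convergence therefore holds in $L^q$.

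For an average $Y$, Jensen's inequality gives $\|Y-1\|_q\le\sup\|\xi^r-1\|_q$ and $\|Y^{-1}\|_q\le\sup\|\xi^{-r}\|_q$. The identity $Y^{-1}-1=(1-Y)Y^{-1}$ and Hölder's inequality complete the proof. □

### A.2. Proof of Lemma 4.3

Here $k\ge1$, and $o(1)$ denotes quantities that depend only on $k$ and vanish as $k\to\infty$. By monotone convergence, we may assume that $\eta$ has compact support in $(0,\infty)$. Double integrals are taken with respect to $\eta(ds)\eta(dt)$ unless indicated otherwise. Put

$$b(s)=b(s,0),\qquad\gamma=k^{-2/3},\qquad H=\iint\Phi_1(s+t).$$

By (4.5) and the Cauchy–Schwarz inequality, any two measures $\eta_1,\eta_2$ on $(0,\infty)$ satisfy

$$\iint\Phi_{1/2}(s+t)\,d\eta_1d\eta_2\le\chi_k\Big(\iint\Phi_0(s+t)\,d\eta_1d\eta_1\Big)^{1/2}\Big(\iint\Phi_1(s+t)\,d\eta_2d\eta_2\Big)^{1/2}. \tag{A.2}$$

This remains true if $\rho$ in (4.5) is replaced by any nonnegative measure.

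For $0\le r\le1$, let

$$w(r)=(\sqrt r+1/k)^2(2-r)^{k+1},\qquad W=\max_{[0,1]}w,\qquad W'=\max_{[\gamma/2,1]}w.$$

We have $\sqrt{w(r)}\le2^{(k+1)/2}(\sqrt r\,e^{-kr/4}+1/k)$. This bound is largest at $r=2/k$, where it is asymptotically attained. Also $W'\le2^{k+3}e^{-k\gamma/4}$. Hence

$$W\sim\frac{2^{k+2}}{e\,k}=4K^2,\qquad W'=o(W). \tag{A.3}$$

**Step 1: an estimate for one centre.** Let $c\ge0$, $a>0$ and $r=c/(a+c)$. Let $\eta'$ be a finite measure on $[a,\infty)$. We claim that

$$\Big(\int\frac{\sqrt c+\sqrt s/k}{(s+c)^{k+1}}\,d\eta'\Big)^2\le\chi_k^2\,\frac{w(r)}{(a+c)^k}\iint\frac{d\eta'\,d\eta'}{(s+t+c)^{k+1}} . \tag{A.4}$$

Put $D=(a+c)^{-k}\iint(s+t-a+c)^{-k-1}d\eta'd\eta'$. Since $(s+c)(t+c)\ge(a+c)(s+t-a+c)$,

$$\Big(\int\sqrt c\,(s+c)^{-k-1}d\eta'\Big)^2\le rD.$$

Next apply (A.2) for this single centre, with $\eta_1$ the unit mass at $a/2$ and $\eta_2$ the translate of $\eta'$ by $-a/2$. This gives

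$$\Big(\int\sqrt s\,(s+c)^{-k-1}d\eta'\Big)^2\le\Big(\int(s+c)^{-k-1/2}d\eta'\Big)^2\le\chi_k^2D.$$

Finally, $s+t+c\le(2-r)(s+t-a+c)$. These three inequalities prove (A.4).

**Step 2: estimates on level sets of $\Phi_0$.** Write $b=b_1+b_2$, where $b_1(s)$ is the part of the integral over $\{c\le\gamma s\}$, and put $\beta_1=b_1/\Phi_0$.

Let $s_0=\min\operatorname{supp}\eta$. The function $\Phi_0$ is continuous and decreases strictly to $0$, so we may define $s_j$ by $\Phi_0(s_j)=P_j:=2^{-j}\Phi_0(s_0)$. Set

$$A_j=[s_j,s_{j+1}),\qquad H_j=\iint_{A_j\times A_j}\Phi_1(s+t).$$

Then $\sum_jH_j\le H$.

Take square roots in (A.4) with $a=s_j$, integrate with respect to $\nu$, and use the Cauchy–Schwarz inequality. This gives

$$\Big(\int_{A_j}b\,d\eta\Big)^2\le\chi_k^2\,WP_jH_j,\qquad\Big(\int_{A_j}b_2\,d\eta\Big)^2\le\chi_k^2\,W'P_jH_j. \tag{A.5}$$

In the second bound only centres with $c>\gamma s_j$ contribute, and for these $r\ge\gamma/2$.

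For $i\le j$, we may also take $a=\max\{(1+\gamma)s_i,\ c/\gamma\}$, with $\eta'$ the restriction of $\eta$ to $A_j\cap[a,\infty)$. Then

$$\frac{s_i+c}{a+c}\le1-\frac{\gamma}{(1+\gamma)^2}\le1-\frac\gamma4 ,$$

and the same argument gives

$$\Big(\int_{A_j\cap[(1+\gamma)s_i,\infty)}b_1\,d\eta\Big)^2\le\chi_k^2\,We^{-k\gamma/4}P_iH_j. \tag{A.6}$$

**Step 3: reduction to neighbouring radii.** Let $\mathcal C=\{(s,t):\max(s,t)\le(1+\gamma)\min(s,t)\}$. We claim that

$$R:=\iint\big[\beta(s)\beta(t)-\mathbf 1_{\mathcal C}\,\beta_1(s)\beta_1(t)\big]\Phi_0(s+t)\le o(W)\,H. \tag{A.7}$$

The integrand is symmetric and nonnegative. For $s\le t$ with $s\in A_i$ and $t\in A_j$,

$$\frac{\Phi_0(s+t)}{\Phi_0(s)\Phi_0(t)}\le\frac2{P_i}$$

and

$$b(s)b(t)-\mathbf 1_{\mathcal C}\,b_1(s)b_1(t)\le b_2(s)b(t)+b(s)b_2(t)+b(s)b_1(t)\,\mathbf 1_{\{t\ge(1+\gamma)s_i\}} .$$

By (A.5) and (A.6),

$$R\le4\chi_k^2\sum_{i\le j}\sqrt{H_iH_j}\,\Big[2\sqrt{WW'}\,2^{-(j-i)/2}+W\min\big(2^{-(j-i)/2},\,e^{-k\gamma/8}\big)\Big].$$

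For each $l\ge0$ we have $\sum_i\sqrt{H_iH_{i+l}}\le H$. Summing over $l=j-i$, and using (A.3) and $k\gamma\to\infty$, proves (A.7).

**Step 4: neighbouring radii.** Define

$$\Phi_j^*(s)=\int\big(s+(1+\gamma)c\big)^{-k-j}d\nu,\qquad H^*=\iint\Phi_1^*(s+t)\le H.$$

Fix $(s,t)\in\mathcal C$ with $s\le t$, and let $\Psi_j$ be $\Phi_j$ with $\nu$ restricted to $\{c\le\gamma t\}$. Let $v\in\{s,t\}$. With $r=c/(v+c)$,

$$\frac{(\sqrt c+\sqrt v/k)^2}{(v+c)^{2k+2}}\le w(r)\,(v+c)^{-k}(2v+c)^{-k-1}.$$

The Cauchy–Schwarz inequality then gives $b_1(v)^2\le W\,\Psi_0(v)\,\Psi_1(2v)$.

If $c\le\gamma t$, then $c\le2v$, so $(v+c)/(2v+c)\le3/4$. Also $2v+(1+\gamma)c\ge(1+\gamma)(v+c)$ for every $c$. Hence

$$\Phi_0(2v)\le\Phi_0(v)-\Psi_0(v)+(3/4)^k\,\Phi_0(v),\qquad\Phi_0^*(2v)\le(1+\gamma)^{-k}\,\Phi_0(v).$$

Using $x(1-x)\le1/4$ with $x=\Psi_0(v)/\Phi_0(v)$, we obtain

$$\beta_1(v)^2\,\Phi_0(2v)\le\big(\tfrac14+o(1)\big)W\,\Psi_1(2v),\qquad\beta_1(v)^2\,\Phi_0^*(2v)\le o(W)\,\Psi_1(2v). \tag{A.8}$$

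For $c\le\gamma t$, we also have

$$\frac{s+t+c}{2s+c}\le1+\frac{t-s}{2s},\qquad\frac{s+t+c}{2t+c}\le1-\frac{t-s}{(2+\gamma)t},\qquad\frac{s+t+(1+\gamma)c}{s+t+c}\le1+\gamma^2 .$$

Since $t\le(1+\gamma)s$, the product of the first two upper bounds is at most $e^{\gamma^2}$. As $k\gamma^2\to0$,

$$\sqrt{\Psi_1(2s)\,\Psi_1(2t)}\le(1+o(1))\,\Psi_1(s+t)\le(1+o(1))\,\Phi_1^*(s+t). \tag{A.9}$$

The functions $\Phi_0$ and $\Phi_0^*$ are Laplace transforms, hence log-convex. Their values at $s+t$ are therefore at most the geometric means of their values at $2s$ and $2t$. Combining this with (A.7), (A.8), (A.9) and $\Phi_0^*\le\Phi_0$ gives

$$\begin{aligned}B&:=\iint\beta(s)\beta(t)\,\Phi_0(s+t)\le\tfrac14WH^*+o(W)\,H,\\ B^*&:=\iint\beta(s)\beta(t)\,\Phi_0^*(s+t)\le o(W)\,H.\end{aligned} \tag{A.10}$$

**Step 5: conclusion.** The functions $\Phi_j^*$ have the representation (4.5) with a measure $\rho^*\le\rho$. Thus (A.2) applies separately to $\Phi_j^*$ and to $\Phi_j-\Phi_j^*$. Take $\eta_1=\beta\eta$ and $\eta_2=\eta$. By (A.10) and $H^*(H-H^*)\le H^2/4$,

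$$\iint\beta(s)\,\Phi_{1/2}(s+t)\le\chi_k\Big[\sqrt{B^*H^*}+\sqrt{B\,(H-H^*)}\Big]\le\big(\tfrac14+o(1)\big)\sqrt W\,H.$$

By (A.3), $\sqrt W/4\sim K/2$, which proves the lemma. □

## References

[1] Berger, J. O. (1975). Minimax estimation of location vectors for a wide class of densities. *Annals of Statistics* **3** 1318–1328.

[2] Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

[3] Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Annals of Statistics* **19** 1639–1650.

[4] Fourdrinier, D., Kortbi, O. and Strawderman, W. E. (2008). Bayes minimax estimators of the mean of a scale mixture of multivariate normal distributions. *Journal of Multivariate Analysis* **99** 74–93.

[5] Fourdrinier, D., Mezoued, F. and Strawderman, W. E. (2012). Bayes minimax estimators of a location vector for densities in the Berger class. *Electronic Journal of Statistics* **6** 783–809.

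[6] Fourdrinier, D., Mezoued, F. and Strawderman, W. E. (2013). Bayes minimax estimation under power priors of location parameters for a wide class of spherically symmetric distributions. *Electronic Journal of Statistics* **7** 717–741.

[7] Fourdrinier, D. and Strawderman, W. E. (2008). Generalized Bayes minimax estimators of location vectors for spherically symmetric distributions. *Journal of Multivariate Analysis* **99** 735–750.

[8] George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics* **14** 188–205.

[9] Maruyama, Y. (2003). Admissible minimax estimators of a mean vector of scale mixtures of multivariate normal distributions. *Journal of Multivariate Analysis* **84** 274–283.

[10] Maruyama, Y. and Takemura, A. (2008). Admissibility and minimaxity of generalized Bayes estimators for spherically symmetric family. *Journal of Multivariate Analysis* **99** 50–73.

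[11] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9** 1135–1151.
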